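# The sample complexity of quasi-optimal polynomial approximation in Sobolev spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constants, how many point evaluations are needed to approximate a function of $D$ variables quasi-optimally in the norm of $H^s$, for integer $s>D/2$, from a total degree polynomial space of dimension $d$. An almost-sure guarantee costs $d$ evaluations on an interval, $d\log d$ in the plane, and $d^{2-2/D}$ for $D\ge3$. If a small failure probability $\delta$ is tolerated, the cost is $d\log\log(1/\delta)$ in the plane and $d\,(\log(1/\delta))^{(D-2)/(D-1)}$ for $D\ge3$, until it reaches the almost-sure value. The lower bounds hold for all adaptive, nonlinear and randomised algorithms. For $D\ge2$, independent points from an explicit density attain the almost-sure rate. On the interval, Christoffel sampling succeeds with $O(d\log d)$ points, and subspace-informed volume sampling in $H^1$ does not improve on this order. In Sobolev spaces of mixed smoothness, linearly many points suffice for every downward closed polynomial space.

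**AMS subject classifications.** 41A10 · 41A65 · 46E22 · 65D15 · 65Y20

## 1 Introduction

This article determines how many function values are needed to compute a polynomial approximation that is quasi-optimal in a Sobolev norm.

Let $\mathcal V$ be a reproducing kernel Hilbert space and $\mathcal V_d$ a subspace of dimension $d$. For a set $\boldsymbol x$ of $n$ points, let $\mathcal V_{\boldsymbol x}$ be the span of the corresponding kernel sections. Hegemann, Nouy and Trunschke [1] study the projection $P^{\boldsymbol x}_{\mathcal V_d}u$, which minimises $\|P_{\mathcal V_{\boldsymbol x}}(u-v)\|$ over $v\in\mathcal V_d$. It uses only the values of $u$ on $\boldsymbol x$, and its error exceeds the best approximation error by at most the factor
$$
\mu(\boldsymbol x):=\max_{v\in\mathcal V_d\setminus\{0\}}\frac{\|v\|}{\|P_{\mathcal V_{\boldsymbol x}}v\|}.
$$

Their goal is to achieve $\mu(\boldsymbol x)\le\mu_\star$ with $n\le Cd$ points. For polynomials in $H^1(-1,1)$ they observe this numerically for their subspace-informed volume sampling (SIVS), and they observe the rate $d\log d$ for Christoffel sampling. They leave open the explanation of both observations, as well as the behaviour in higher dimension and for higher smoothness.

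We address these questions for $\mathcal V=H^s(\Omega)$ and the space $\mathbb P_m$ of polynomials of total degree at most $m$. Let $n(\mathcal V_d,\mu_\star,\delta)$ be the least number of evaluations with which some algorithm achieves the factor $\mu_\star$, for each $u$, with probability at least $1-\delta$.

> **Theorem.** Let $\Omega\subset\mathbb R^D$ be a bounded domain that is convex, of class $C^{1,1}$, or a Lipschitz polytope. Let $s>D/2$ be an integer, $\mu_\star>1$ and $d=\dim\mathbb P_m$. Then, uniformly in $m\ge2$ and $\delta\in[0,\frac14]$,
> $$
> n(\mathbb P_m,\mu_\star,\delta)\asymp
> \begin{cases}
> d,&D=1,\\[2pt]
> d\,\log\big(1+\min\{m,\log\frac1\delta\}\big),&D=2,\\[2pt]
> d\,\min\big\{m,(\log\frac1\delta)^{1/(D-1)}\big\}^{D-2},&D\ge3.
> \end{cases}
> $$
> For $\delta=0$ the rates are $d$, $d\log d$ and $d^{2-2/D}$, and they are attained by $P^{\boldsymbol x}_{\mathcal V_d}$ on a deterministic point set.

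This is proven in Theorems 8 and 10. In two or more variables, no method with a linear sample size is almost surely quasi-optimal with a bounded factor. With $Cd$ points, for a large fixed $C$, the best value of $\mu(\boldsymbol x)$ is of order $\sqrt{\log d}$ for $D=2$ and $d^{1/2-1/D}$ for $D\ge3$.

The obstruction comes from the boundary. At distance $t\ge m^{-2}$ from it, a polynomial can concentrate on a plate of width $1/m$ and thickness $\sqrt t/m$. The Sobolev norm is isotropic, so a function value only controls a cube whose side is this thickness. The plate consists of about $t^{-(D-1)/2}$ such cubes. Certainty requires visiting a fixed fraction of them, whereas confidence $1-\delta$ requires visiting at most about $\log(1/\delta)$.

The second result, contained in Theorems 11 and 14 and Proposition 12, concerns random point sets.

> **Theorem.** In the same setting, consider the event $\mu(\boldsymbol x)\le\mu_\star$.
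>
> - For $D\ge2$, independent points from an explicit density achieve it with high probability at the optimal sample size.
> - Christoffel sampling needs $n\gtrsim d^{2-1/D}$ points. For $D\ge3$, so does SIVS.
> - For $D=1$, Christoffel sampling achieves it with high probability using $O(d\log d)$ points.
> - For $D=s=1$, its probability under SIVS is at most $Ce^{Cn/d}/d$.

The linear rate observed for SIVS therefore cannot hold asymptotically for the SIVS distribution. Linear sample sizes do exist in every dimension if the kernel is a tensor product, as shown in Theorem 15.

> **Theorem.** In the Sobolev space of mixed smoothness on the cube, every downward closed polynomial space of dimension $d$ admits a set of at most $C(s,D,\mu_\star)\,d$ points with $\mu(\boldsymbol x)\le\mu_\star$.

### 1.1 Structure

Section 2 fixes the notation. Section 3 proves the lower bounds, section 4 constructs optimal point sets, and section 5 treats positive failure probabilities. Section 6 analyses the sampling methods, and section 7 considers downward closed spaces. Section 8 discusses limitations. The estimates for polynomials are proven in the appendices.

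### 1.2 Related work

**Parametrised background data weak method.** The constant $\mu$ is the stability constant of the method of [2]. No reconstruction from the same data has a smaller worst-case factor [3]. Linear sample sizes for Fourier spaces in $H^1_0(0,1)$ and upper bounds for greedy selection appear in [4]. We know of no earlier superlinear lower bound for polynomial spaces in $H^s$ with freely chosen points.

**Least squares.** In $L^2$, quasi-optimality in expectation or with fixed probability is possible with $O(d\log d)$ independent points [5] and with $O(d)$ dependent points [6, 7]. The deterministic bounds of [8], surveyed in [9], compare the $L^2$ error with a best approximation error in a stronger norm. Sobolev error bounds from derivative data appear in [10]. Our Proposition 9 is a simple consequence of [7] in this spirit.

**Polynomial sampling.** The case $D=s=1$ of the first theorem is essentially the $H^1$ stability of Gauss–Lobatto interpolation [11]. In the uniform norm, $O(d)$ points suffice on every convex body [12], in contrast with our result. The impossibility theorem of [13] concerns equispaced points.

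**Techniques.** Needle polynomials are a standard tool for estimating Christoffel functions; see [14]. Lower bounds by random bump functions go back to Bakhvalov and are used for confidence levels in [15]. We also use the metric median of Nemirovski and Yudin [16], spectral sparsification [17] with the weight control of [18], matrix concentration [19], and Arveson's distance formula [20].

## 2 Notations

- $\Omega$ and $s$ are as in the first theorem. Unless stated otherwise, $\mathcal V=H^s(\Omega)$ with $\|u\|^2=\sum_{|\alpha|\le s}\|\partial^\alpha u\|_{L^2}^2$, and $\mathcal V_d=\mathbb P_m$ with $m\ge2$. Then $d\asymp m^D$. Points are taken in $\overline\Omega$.
- Constants may depend on $\Omega$, $s$, $\mu_\star$ and fixed auxiliary parameters, but never on $m$, $n$ or $\delta$.
- $P_{\mathcal W}$ is the orthogonal projection onto $\mathcal W$. The quantity $\|v\|_{\boldsymbol x}:=\|P_{\mathcal V_{\boldsymbol x}}v\|$ is the least norm of a function that agrees with $v$ on $\boldsymbol x$.
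- $b_1,\dots,b_d$ is an orthonormal basis of $\mathcal V_d$. We use it to identify quadratic forms and self-adjoint operators on $\mathcal V_d$ with matrices.
- $G^{\boldsymbol x}:=P_{\mathcal V_d}P_{\mathcal V_{\boldsymbol x}}|_{\mathcal V_d}$. It satisfies $0\preceq G^{\boldsymbol x}\preceq I$, increases when points are added, and has smallest eigenvalue $\mu(\boldsymbol x)^{-2}$.
- $\Delta(x):=\operatorname{dist}(x,\partial\Omega)$ and $U_t:=\{x\in\Omega:\Delta(x)\le t\}$. We have $|U_t|\lesssim t$.
- $\mathfrak K(x):=\sup_{p\in\mathbb P_m}p(x)^2/\|p\|_{L^2}^2$ is the inverse Christoffel function, and $\int_\Omega\mathfrak K=d$. Derivatives of polynomials are polynomials, so
$$
\sum_{j=1}^d|\partial^\alpha b_j(x)|^2=\sup_{v\in\mathbb P_m,\ \|v\|=1}|\partial^\alpha v(x)|^2\le\mathfrak K(x),\qquad|\alpha|\le s.\tag{1}
$$
- On an interval we use the classical estimate [21]
$$
\mathfrak K\asymp m\,\big(\sqrt\Delta+1/m\big)^{-1}.\tag{2}
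$$
- $L:=\log(1/\delta)\in(1,\infty]$ and $M:=\min\{m,L^{1/(D-1)}\}$, with $M:=m$ if $D=1$.
- $\Psi(M)$ equals $1$ for $D=1$, $\log(1+M)$ for $D=2$, and $M^{D-2}$ for $D\ge3$. For fixed $c\in(0,1]$ and large $m$, splitting the sum at $l=m/M$ gives
$$
m^{D-1}\sum_{1\le l\le cm}\min\{(m/l)^{D-1},L\}\asymp d\,\Psi(M).\tag{3}
$$

**Definition 1.** An *algorithm* $\mathcal A$ draws a random seed, evaluates $u$ at points that may depend on the seed and on earlier values, and returns an element of $\mathcal V$. For fixed $u$, the points and the output are measurable functions of the seed. We write $n(\mathcal V_d,\mu_\star,\delta)$ for the least $n$ such that some algorithm with at most $n$ evaluations satisfies
$$
\Pr\big[\|u-\mathcal Au\|>\mu_\star\operatorname{dist}(u,\mathcal V_d)\big]\le\delta\qquad\text{for every }u\in\mathcal V.
$$

The following lemma describes the part of $\mathcal V_d$ that a fixed point set recovers.

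**Lemma 2.** *Let $\lambda\in(0,1]$. Let $\mathcal V_+$ be the span of the eigenvectors of $G=G^{\boldsymbol x}$ with eigenvalue at least $\lambda$, and let $\mathcal V_-$ be its orthogonal complement in $\mathcal V_d$. Then $u_+:=(G|_{\mathcal V_+})^{-1}P_{\mathcal V_+}P_{\mathcal V_{\boldsymbol x}}u$ depends only on the values of $u$ on $\boldsymbol x$, and*
$$
\operatorname{dist}(u-u_+,\mathcal V_-)\le\lambda^{-1/2}\operatorname{dist}(u,\mathcal V_d).
$$

*Proof.* Put $e:=(I-P_{\mathcal V_d})u$ and $S:=(G|_{\mathcal V_+})^{-1}P_{\mathcal V_+}P_{\mathcal V_{\boldsymbol x}}(I-P_{\mathcal V_d})$. Then $u_+=P_{\mathcal V_+}u+Se$. On $\mathcal V_+$ we have
$$
SS^*=G^{-1}(G-G^2)G^{-1}\preceq(\lambda^{-1}-1)I.
$$
Hence $\operatorname{dist}(u-u_+,\mathcal V_-)^2=\|e\|^2+\|Se\|^2\le\lambda^{-1}\|e\|^2$. ∎

For $\lambda=\mu(\boldsymbol x)^{-2}$ we have $\mathcal V_-=\{0\}$ and $u_+=P^{\boldsymbol x}_{\mathcal V_d}u$. This recovers the known quasi-optimality factor $\mu(\boldsymbol x)$.

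## 3 Necessary evaluations

For $h\in(0,1]$, let $(\varphi_g)_{g\in h\mathbb Z^D}$ be a smooth partition of unity such that $\varphi_g$ is supported in $\square_g:=g+[-h,h]^D$ and $|\partial^\alpha\varphi_g|\lesssim h^{-|\alpha|}$. Let $\Gamma$ be the set of those $g$ for which $\square_g$ meets $\overline\Omega$.

**Definition 3.** A *needle* of scale $h$ and size $\kappa\ge1$ is a function $v\in\mathcal V_d$ with an envelope $W:\mathbb R^D\to(0,1]$ such that

- (N1) $|\partial^\alpha v|\lesssim h^{-|\alpha|}W$ on $\Omega$ for $|\alpha|\le s$,
- (N2) $W\asymp W(g)$ on $\square_g$ for $g\in\Gamma$, and $\sum_{g\in\Gamma}W(g)\lesssim\kappa$,
- (N3) $\|v\|^2\gtrsim\kappa h^{D-2s}$.

A *needle system* is a finite family of needles, with uniform constants, whose envelopes satisfy $\sum W\lesssim1$ on $\overline\Omega$.

The size $\kappa$ counts the cubes over which the norm of $v$ is spread. The next lemma is proven in Appendix A.

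**Lemma 4.** *For some $c>0$ and all large $m$, the space $\mathbb P_m$ contains a needle system indexed by $z\in Z$ and integers $1\le l\le cm$, with*
$$
|Z|\gtrsim m^{D-1},\qquad h=l/m^2,\qquad\kappa=(m/l)^{D-1}.
$$
*Moreover, $\sum_{z\in Z}W_{z,1}\lesssim(1+m^2\Delta)^{-2}$ on $\overline\Omega$.*

**Proposition 5.** *Let $\mathcal V_d$ be any finite-dimensional subspace of $H^s(\Omega)$.*

*(i) Every needle and every point set satisfy $\kappa\,\mu(\boldsymbol x)^{-2}\lesssim\sum_iW(x_i)$.*

*(ii) For every needle system and $\delta\in[0,\frac14]$, we have $n(\mathcal V_d,\mu_\star,\delta)\gtrsim\sum\min\{\kappa,L\}$, where the sum runs over the needles.*

*Proof.* For $B\subseteq\Gamma$ put $v_B:=v\sum_{g\in B}\varphi_g$. The Leibniz rule, the bounded overlap of the cubes and (N1)–(N3) give
$$
\|v_B\|^2\lesssim h^{D-2s}\sum_{g\in B}W(g)^2\lesssim\frac{\|v\|^2}{\kappa}\sum_{g\in B}W(g)^2.\tag{4}
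$$

(i) Let $B$ consist of those $g$ for which $\square_g$ meets $\boldsymbol x$. Then $v_B=v$ on $\boldsymbol x$, so $\|v\|_{\boldsymbol x}\le\|v_B\|$. The claim follows from (4), (N2) and $W\le1$.

(ii) Fix an algorithm as in Definition 1, and let $\boldsymbol x$ be the random set of points that it evaluates on the input $0$. Call $u$ a *witness* if $\|u\|>\mu_\star\operatorname{dist}(u,\mathcal V_d)$. If a witness vanishes on $\boldsymbol x$, then $\mathcal Au=\mathcal A0$. Either this output is nonzero and the algorithm fails on $0$, or it is zero and the algorithm fails on $u$. Therefore
$$
\Pr[u=0\text{ on }\boldsymbol x]\le2\delta\qquad\text{for every witness }u.\tag{5}
$$

Fix a needle. The function $v-v_B$ is a witness if $\|v_B\|<\|v\|/(1+\mu_\star)$. By (4), there is a constant $\theta>0$ such that this holds whenever $\sum_{g\in B}W(g)^2\le3\theta\kappa$. By (N2), there is a constant $p\in(0,\frac12]$ with $p\sum_{g\in\Gamma}W(g)\le\theta\kappa/2$. Define
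$$
B_0:=\{g\in\Gamma:W(g)<p\},\qquad H:=\{g\in\Gamma\setminus B_0:\square_g\cap\boldsymbol x\ne\emptyset\}.
$$
Then $\sum_{g\in B_0}W(g)^2\le\theta\kappa$. Applying (5) to $v-v_{B_0}$ gives $\Pr[H=\emptyset]\le\frac12$, so $\mathbb E|H|\ge\frac12$.

Now let $B_1$ contain each element of $\Gamma\setminus B_0$ with probability $p$, independently of the other elements and of the seed. Put $u:=v-v_{B_0\cup B_1}$. Given $\boldsymbol x$, the two events
$$
H\subseteq B_1\qquad\text{and}\qquad\sum_{g\in B_1\setminus H}W(g)^2\le\theta\kappa
$$
are independent. The first has probability $p^{|H|}$, and the second has probability at least $\frac12$ by Markov's inequality. If both occur and $|H|\le\theta\kappa$, then $u$ is a witness that vanishes on $\boldsymbol x$. Averaging (5) over $B_1$ yields
$$
\tfrac12p^j\Pr[|H|\le j]\le2\delta\qquad\text{for }0\le j\le\theta\kappa.
$$
If $\delta\le\frac1{64}$, choose $j=\min\{\theta\kappa,L/(2\log(1/p))\}$. Then $\Pr[|H|\le j]\le4\sqrt\delta\le\frac12$, so $\mathbb E|H|\ge j/2$. If $\delta>\frac1{64}$, then $L$ is bounded. In both cases
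$$
\min\{\kappa,L\}\lesssim\mathbb E|H|\le p^{-1}\,\mathbb E\sum_{g\in H}W(g)\lesssim\mathbb E\sum_iW(x_i).
$$
Summing over the needles and using $\sum W\lesssim1$ proves the claim. ∎

## 4 Placing the points

The upper bounds rest on three inequalities, which are proven in Appendix B.

**Lemma 6.** *For $p\in\mathbb P_m$ and $t>0$,*
$$
\text{(a) }\int_\Omega\Delta\,|\nabla p|^2\lesssim m^2\int_\Omega p^2,\qquad
\text{(b) }\int_{U_t}p^2\lesssim tm^2\int_\Omega p^2,\qquad
\text{(c) }\int_{U_t}\mathfrak K\lesssim d\sqrt t.
$$

Let $\mathcal Q$ be the partition of $\Omega$ into the maximal half-open dyadic cubes $Q\subset\Omega$ that satisfy
$$
\operatorname{diam}Q\le\min\{1,\Delta_Q,\sqrt{\Delta_Q}/m\},\qquad\Delta_Q:=\operatorname{dist}(Q,\partial\Omega).
$$
By maximality, the side of $Q$ is comparable to $\min\{\Delta,\sqrt\Delta/m\}$ at each of its points.

Let $\mathcal Q_t$ consist of the cubes that are not contained in $U_t$. They cover $\Omega\setminus U_t$ and lie in $\{\Delta>t/2\}$. For $t=cM^{-2}$, with fixed $c>0$ and any $M\in[1,m]$, the bound $|U_t|\lesssim t$ gives
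$$
|\mathcal Q_t|\lesssim m^D\int_{\{\Delta>t/2\}}\Delta^{-D/2}\lesssim d\,\Psi(M).\tag{6}
$$

Given an integer $J$, we say that $\boldsymbol x$ *resolves* $Q$ if it meets each of the $J^D$ congruent subcubes of $Q$. Let $\|v\|_{Q,\boldsymbol x}$ be the least $H^s(Q)$-norm of a function that agrees with $v$ on $\boldsymbol x\cap Q$.

**Lemma 7.** *For every $\varepsilon>0$ there is a $J$, independent of $m$, with the following property. If $U$ is the union of the cubes of $\mathcal Q$ that $\boldsymbol x$ does not resolve, then all $v\in\mathbb P_m$ satisfy*
$$
\|v\|_{\boldsymbol x}^2\ge\sum_{Q\in\mathcal Q}\|v\|_{Q,\boldsymbol x}^2\ge(1-\varepsilon)\|v\|^2-\|v\|_{H^s(U)}^2.
$$

*Proof.* The first inequality holds because $P_{\mathcal V_{\boldsymbol x}}v$ agrees with $v$ on $\boldsymbol x$.

For the second, fix $\varepsilon'>0$ and write $|\cdot|_{H^s}$ for the top-order seminorm. We claim that, for large $J$, every $w\in H^s((0,1)^D)$ with a zero in each of the $J^D$ subcubes satisfies
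$$
\Big|\int f\,\partial^\alpha w\Big|\le\varepsilon'\|f\|_{H^1}|w|_{H^s}\qquad(f\in H^1,\ |\alpha|\le s).
$$
Otherwise there are counterexamples $w_J$ of norm one with $J\to\infty$. Since $H^s$ embeds in a Hölder space, they tend to zero uniformly, and hence weakly in $H^s$. By Rellich's theorem they tend to zero in $H^{s-1}$, so $|w_J|_{H^s}\to1$. The unit ball of $H^1$ is compact in $L^2$, so $\int f\,\partial^\alpha w_J\to0$ uniformly on it. This is a contradiction.

Let $Q$ be a resolved cube, of side $h\le1$, and let $w$ be the difference between $v$ and its least-norm interpolant on $Q$. Then
$$
\|v\|_{H^s(Q)}^2-\|v\|_{Q,\boldsymbol x}^2=\|w\|_{H^s(Q)}^2=(v,w)_{H^s(Q)}.
$$
Rescaling the claim and taking $f=\partial^\alpha v$ gives
$$
\|w\|_{H^s(Q)}^2\lesssim\varepsilon'^2\sum_{|\alpha|\le s}\int_Q\big(|\partial^\alpha v|^2+h^2|\nabla\partial^\alpha v|^2\big).
$$
On $Q$ we have $h^2\le\Delta/m^2$. By Lemma 6(a), the sum of the right-hand sides over all cubes is at most $C\varepsilon'^2\|v\|^2$, with $C$ independent of $\varepsilon'$. It remains to choose $\varepsilon'$ small. ∎

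**Theorem 8.** *(i) There is a set of $O(d\,\Psi(m))$ points with $\mu(\boldsymbol x)\le\mu_\star$.*

*(ii) There is a constant $C$ such that, for all $n\ge Cd$,*
$$
\inf_{|\boldsymbol x|\le n}\mu(\boldsymbol x)^2\asymp1+\frac{d\,\Psi(m)}{n}.
$$

*Proof.* (i) Fix $\varepsilon>0$. By Lemma 6(b), there is a $c>0$ such that
$$
\|v\|_{H^s(U_t)}^2\le\varepsilon\|v\|^2\qquad\text{for }t=cm^{-2}\text{ and all }v\in\mathbb P_m.\tag{7}
$$
Let $\boldsymbol x$ consist of the centres of the $J^D$ subcubes of each $Q\in\mathcal Q_t$. Lemma 7 gives $\mu(\boldsymbol x)^{-2}\ge1-2\varepsilon$, and (6) gives $N:=|\boldsymbol x|\lesssim d\,\Psi(m)$.

(ii) For the lower bound, sum Proposition 5(i) over the needles of Lemma 4, and use (3) with $L=\infty$ together with $\mu\ge1$. The case of bounded $m$ is trivial.

For the upper bound we subsample the set from (i), with $\varepsilon=\frac14$. Each form $\|v\|_{Q,\boldsymbol x}^2$ is a sum of $J^D$ squared linear functionals. List all these functionals as $\psi_1,\dots,\psi_N$. By Lemma 7, $\sum_i\psi_i(v)^2\ge\frac12\|v\|^2$ on $\mathbb P_m$. Let $r:=\lfloor n/(8J^D)\rfloor$, which is at least $d$ when $C=8J^D$. If $r\ge N$, we keep all points.

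Otherwise, following [18], split the indices into at most $r$ blocks of size at most $2N/r$. Let $\mathcal E\subseteq\mathbb R^N$ be spanned by the vectors $(\psi_i(v))_i$, $v\in\mathbb P_m$, and by the indicators of the blocks. Its dimension is at most $2r$. By [17], there are weights $w_i\ge0$, at most $4\dim\mathcal E$ of them nonzero, such that
$$
\sum_ia_i^2\le\sum_iw_ia_i^2\le9\sum_ia_i^2\qquad(a\in\mathcal E).
$$
Testing with the indicators gives $w_i\le18N/r$. Let $\boldsymbol y$ consist of the points of $\boldsymbol x$ in those cubes that own a functional with nonzero weight. Then $|\boldsymbol y|\le8rJ^D\le n$, and the first inequality of Lemma 7 gives
$$
\|v\|_{\boldsymbol y}^2\ge\sum_{w_i>0}\psi_i(v)^2\ge\frac r{18N}\sum_iw_i\psi_i(v)^2\ge\frac r{36N}\|v\|^2.\qquad∎
$$

## 5 Random evaluations

If failure is allowed, every subspace can be treated at a cost of $O(L)$ evaluations per dimension.

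**Proposition 9.** *For every $r$-dimensional subspace $\mathcal W\subset H^s(\Omega)$ and $\delta\in(0,\frac14]$, we have $n(\mathcal W,\mu_\star,\delta)\le C(s,\mu_\star)\,rL$. The points can be chosen non-adaptively, and the output lies in $\mathcal W$.*

*Proof.* Fix $\varepsilon\in(0,\frac12]$. For $|\alpha|\le s$ and $x+[0,s\eta]^D\subset\Omega$, let $Tu(\alpha,x)$ be the forward difference quotient of $u$ of order $\alpha$ with step $\eta$. One value of $Tu$ costs at most $2^s$ evaluations of $u$.

A difference quotient is an average of translates of $\partial^\alpha u$. Hence $\|Tu\|_{L^2}\le\|u\|$, and $\|Tu\|_{L^2}\to\|u\|$ as $\eta\to0$. Choose $\eta$ so that $\|Tv\|_{L^2}^2\ge(1-\varepsilon)\|v\|^2$ on $\mathcal W$.

Write $u=w+e$ with $w\in\mathcal W$ and $e\perp\mathcal W$, and let $\Pi$ be the $L^2$-projection onto $T\mathcal W$. The Cauchy–Schwarz inequality for the nonnegative operator $I-T^*T$ gives $|(Tv,Te)_{L^2}|\le\sqrt\varepsilon\,\|v\|\|e\|$ for $v\in\mathcal W$. Thus
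$$
\|\Pi Tu-Tw\|_{L^2}^2\le2\varepsilon\|e\|^2.
$$

By [7, Theorem 1], $O(r)$ random values of $f:=Tu$ yield $\tilde f\in T\mathcal W$ with
$$
\mathbb E\|f-\tilde f\|_{L^2}^2\le K_0\operatorname{dist}(f,T\mathcal W)^2\le K_0\|e\|^2,
$$
where $K_0$ is universal. Estimate the orthonormal coefficients of $\Pi(f-\tilde f)$ by importance sampling with $j$ independent points from the Christoffel density of $T\mathcal W$. The total variance is at most $\frac rj\|f-\tilde f\|_{L^2}^2$. With $j=\lceil K_0r/\varepsilon\rceil$, adding this estimate to $\tilde f$ gives $\hat f\in T\mathcal W$ with $\mathbb E\|\hat f-\Pi f\|_{L^2}^2\le\varepsilon\|e\|^2$.

Define $\hat u\in\mathcal W$ by $T\hat u=\hat f$. Then $\mathbb E\|\hat u-w\|^2\le12\varepsilon\|e\|^2$. So $\|\hat u-w\|\le a:=7\sqrt\varepsilon\|e\|$ with probability at least $\frac34$.

Compute $\lceil8L\rceil$ independent copies of $\hat u$. By Hoeffding's inequality, with probability at least $1-\delta$ more than half of them lie within $a$ of $w$. Return the copy that is the centre of the smallest ball containing more than half of the copies [16]. On the above event, this ball has radius at most $2a$ and contains a copy within $a$ of $w$. The squared error is then at most $\|e\|^2+9a^2=(1+441\varepsilon)\|e\|^2$, and we choose $\varepsilon$ accordingly. ∎

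The optimal algorithm uses fixed points away from the boundary and applies Proposition 9 only to the directions that these points miss.

**Theorem 10.** *For $m\ge2$ and $\delta\in[0,\frac14]$, we have $n(\mathbb P_m,\mu_\star,\delta)\asymp d\,\Psi(M)$.*

*Proof.* For large $m$, the lower bound follows from Proposition 5(ii), Lemma 4 and (3). For bounded $m$ it suffices to note that $n\ge1$, by (5) applied to $u=1$.

If $M=m$, the upper bound follows from Theorem 8(i) and Lemma 2. Otherwise $D\ge2$ and $L=M^{D-1}$. Choose $\varepsilon$ with $1-2\varepsilon=1/\mu_\star$, and put $t=M^{-2}$. By (6), a set $\boldsymbol x$ of $O(d\,\Psi(M))$ points resolves every cube of $\mathcal Q_t$.

Apply Lemma 2 with $\lambda=1-2\varepsilon$. By Lemma 7, every $v\in\mathcal V_-$ satisfies $\|v\|_{H^s(U_t)}^2\ge\varepsilon\|v\|^2$. Taking traces and using (1) and Lemma 6(c), we obtain
$$
\varepsilon\dim\mathcal V_-\le\sum_{j=1}^d\|b_j\|_{H^s(U_t)}^2\lesssim\int_{U_t}\mathfrak K\lesssim\frac dM.
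$$

Now approximate the deterministic function $u-u_+$ in $\mathcal V_-$ by Proposition 9, with the factor $\sqrt{\mu_\star}$, and add $u_+$. With probability at least $1-\delta$, the error is at most
$$
\sqrt{\mu_\star}\operatorname{dist}(u-u_+,\mathcal V_-)\le\mu_\star\operatorname{dist}(u,\mathbb P_m).
$$
The second stage costs $O(Ld/M)=O(dM^{D-2})=O(d\,\Psi(M))$ evaluations. ∎

## 6 Sampling the points

We return to the projection $P^{\boldsymbol x}_{\mathcal V_d}$. The probabilities in this section concern the event $\mu(\boldsymbol x)\le\mu_\star$. It can be checked before $u$ is evaluated, so the resulting error bounds hold surely.

### 6.1 An optimal density

Fix $\varepsilon$ with $1-4\varepsilon=\mu_\star^{-2}$. Take $J$ from Lemma 7 and $t$ from (7), and put $a_Q:=\int_Q\mathfrak K$. Let $\rho_\star$ be the probability measure that is uniform on each $Q\in\mathcal Q_t$ and gives it a mass proportional to $1+a_Q\log d$.

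**Theorem 11.** *If $n\ge Cd\,(\Psi(m)+\log d)$, then $n$ independent points from $\rho_\star$ satisfy $\mu(\boldsymbol x)\le\mu_\star$ with probability at least $1-2/d$. For $D\ge2$, this sample size has the optimal order.*

*Proof.* By (6), the normalising sum $\sum_Q(1+a_Q\log d)$ is $O(d\,\Psi(m)+d\log d)$. First draw a Poisson number of points with mean $n/2$. The indicators $\xi_Q$ of the unresolved cubes of $\mathcal Q_t$ are then independent, and
$$
p_Q:=\mathbb E\xi_Q\le J^D\exp\big(-\gamma(1+a_Q\log d)\big),
$$
where $\gamma$ can be made arbitrarily large by increasing $C$.

Let $G_Q$ be the matrix of the form $\|v\|_{H^s(Q)}^2$. Then $\sum_QG_Q\preceq I$, and $\|G_Q\|\lesssim a_Q$ by (1). Put $\theta:=2\varepsilon^{-1}\log d$. For large $\gamma$ we have $p_Qe^{\theta\|G_Q\|}\le\varepsilon$, and therefore
$$
\log\mathbb Ee^{\theta\xi_QG_Q}\preceq p_Q(e^{\theta G_Q}-I)\preceq\varepsilon\theta G_Q.
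$$
The matrix Laplace transform bound [19, Theorem 3.6] gives
$$
\Pr\Big[\Big\|\sum_Q\xi_QG_Q\Big\|\ge2\varepsilon\Big]\le e^{-2\varepsilon\theta}\operatorname{tr}\exp\Big(\sum_Q\log\mathbb Ee^{\theta\xi_QG_Q}\Big)\le de^{-\varepsilon\theta}=\frac1d.
$$
Outside this event, Lemma 7 and (7) yield $\mu(\boldsymbol x)^{-2}\ge1-4\varepsilon$. By Chebyshev's inequality, the Poisson number exceeds $n$ with probability at most $2/n\le1/d$. Adding points does not increase $\mu$, which completes the proof. ∎

### 6.2 Christoffel sampling and subspace-informed volume sampling

Christoffel sampling draws independent points with density $\mathfrak K/d$. For $n\ge d$, the SIVS distribution of [1] is
$$
\mathrm d\pi_n(\boldsymbol x)\propto\det(G^{\boldsymbol x})\,\mathrm d(\rho_1\otimes\dots\otimes\rho_n)(\boldsymbol x).
$$
We assume that the probability measures $\rho_i$ have densities uniformly comparable to $\mathfrak K/d$. This covers the choice in [1, section 8], where $\mathfrak K$ is multiplied by the ratio of the kernel diagonals of $\mathcal V$ and $\mathcal V_d$. That ratio is at least one, and it is bounded because $1\in\mathcal V_d$.

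**Proposition 12.** *(i) For $D=1$, Christoffel sampling satisfies $\Pr[\mu(\boldsymbol x)>\mu_\star]\le Cde^{-cn/d}$.*

*(ii) For every $D$, Christoffel sampling satisfies $\mathbb E\,\mu(\boldsymbol x)^{-2}\lesssim n/d^{2-1/D}$.*

*(iii) For $D\ge3$ there is a $c>0$ such that $\pi_n[\mu(\boldsymbol x)\le\mu_\star]\to0$ as $d\to\infty$, uniformly in $d\le n\le cd^{2-1/D}$.*

*Proof.* (i) By (2), each of the $O(d)$ subintervals in the proof of Theorem 8(i) has probability at least $c/d$. It suffices to hit them all, so a union bound gives the claim.

(ii) We may assume that $m$ is large. Put $Y_i:=(1+m^2\Delta(x_i))^{-2}\in[0,1]$. Summing Proposition 5(i) over the needles with $l=1$ gives
$$
m^{2D-2}\mu(\boldsymbol x)^{-2}\lesssim\sum_iY_i.\tag{8}
$$
Lemma 6(c), applied with $t=2^j/m^2$, gives $\mathbb EY_i\lesssim\sum_{j\ge0}4^{-j}2^{j/2}/m\lesssim1/m$. The claim follows because $m^{2D-1}\asymp d^{2-1/D}$.

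(iii) Under $\rho_1\otimes\dots\otimes\rho_n$ the $Y_i$ are independent, and $\mathbb Ee^{Y_i}\le e^{C/m}$. By (8), the event $\mu(\boldsymbol x)\le\mu_\star$ has product measure at most $\exp(Cn/m-c_1m^{2D-2})$. We have $\det G^{\boldsymbol x}\le1$ and $d\log d=o(m^{2D-2})$. It therefore suffices to bound the normalising constant of $\pi_n$ from below by $e^{-Cd\log d}$.

By monotonicity of $G^{\boldsymbol x}$ we may take $n=d$. Then $\det G^{\boldsymbol x}$ is $\det(b_j(x_i))^2$ divided by the determinant of the kernel matrix, and the latter is at most $C^d$ by Hadamard's inequality. The densities of the $\rho_i$ are at least $c/d$. Lemma 6(a) and (b) imply $\|\nabla p\|_{L^2}\lesssim m^2\|p\|_{L^2}$, so $\|v\|\lesssim m^{2s}\|v\|_{L^2}$ on $\mathbb P_m$. Andréief's identity now gives
$$
\int_{\Omega^d}\det(b_j(x_i))^2\,\mathrm d\boldsymbol x=d!\,\det\big((b_i,b_j)_{L^2}\big)\ge(cm^{-4s})^d,
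$$
which proves the required bound. ∎

### 6.3 Subspace-informed volume sampling on the interval

Let $\mathcal V=H^1(-1,1)$, as in the first experiment of [1]. By (2), the densities of the $\rho_i$ are bounded above and below on $[-\frac12,\frac12]$. An *$A$-gap* of $\boldsymbol x$ is an open subinterval of $[-\frac12,\frac12]$ of length $A/m$ that contains no point of $\boldsymbol x$. The next lemma is proven in Appendix A.

**Lemma 13.** *(i) For every $\lambda>0$ there is an $A$ such that, for large $m$, an $A$-gap implies $\lambda_{\min}(G^{\boldsymbol x})<\lambda$.*

*(ii) For every $A>0$ there is a $\mu_2>1$ such that, for large $m$, an $A$-gap implies $\mu(\boldsymbol x)>\mu_2$.*

The experiments in [1] use a sequential heuristic for $\pi_n$, which we treat separately. After the first $d$ points, it draws $x_i$ proportionally to $(1+r(\cdot\mid\boldsymbol x))\rho_i$, where $0\le r(\cdot\mid\boldsymbol x)\le\mu(\boldsymbol x)^2$ [1, section 5.2]. Run it without stopping, and let $T(\mu_\star)$ be the first sample size at which $\mu(\boldsymbol x)\le\mu_\star$.

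**Theorem 14.** *(i) For every $\mu_\star>1$ and $n\ge d$,*
$$
\pi_n[\mu(\boldsymbol x)\le\mu_\star]\le Ce^{Cn/d}/d.
$$
*The same bound holds for Christoffel sampling.*

*(ii) For all $\mu_1>1$ and $C_0\ge1$ there are $\mu_2>1$ and $c>0$ such that*
$$
\Pr\big[T(\mu_1)\le C_0d\ \text{ and }\ T(\mu_2)\le cd\log d\big]\to0\qquad(d\to\infty).
$$
*Hence the heuristic cannot reach every threshold with $O(d)$ points with probability at least $\frac23$.*

*Proof.* (i) We may assume that $m$ is large. Put $\lambda:=\mu_\star^{-2}$, and call $\boldsymbol x$ *good* if $\lambda_{\min}(G^{\boldsymbol x})\ge\lambda$. We will spoil each good set in about $d$ distinguishable ways, each of which lowers the determinant by at most a constant factor.

*Opening a gap.* Take $A$ from Lemma 13(i) for the level $\lambda/2$. Place $\asymp d$ disjoint windows $\omega=[a-A/m,\,a+3A/m)$ in $[-\frac12,\frac12]$. For $t\in[0,\frac12]$, let $\Phi_{\omega,t}$ send each $y\in[a,a+2A/m)$ to $a+(1-t)(y-a)$ and fix all other points. This map is injective and preserves order. We apply it to point sets coordinatewise.

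A good set has points in both outer quarters of $\omega$, and these do not move. The set $\Phi_{\omega,1/2}(\boldsymbol x)$ has an $A$-gap, so its smallest eigenvalue is below $\lambda/2$.

*The change of the Gramian.* Between consecutive points $\alpha<\beta$, the residual $w=v-P_{\mathcal V_{\boldsymbol x}}v$ solves $w-w''=f:=v-v''$ with $w(\alpha)=w(\beta)=0$. Its contribution to $\|v\|^2-\|v\|_{\boldsymbol x}^2$ is $e(\alpha,\beta)=\int_\alpha^\beta fw$.

With $\chi(y):=\sinh(y-\alpha)/\sinh(\beta-\alpha)$, we have $\partial_\beta w=-w'(\beta)\chi$ and $w'(\beta)=-\int_\alpha^\beta f\chi$. Thus
$$
\partial_\beta e=w'(\beta)^2\le(\beta-\alpha)\int_\alpha^\beta f^2,
$$
and $|\partial_\alpha e|$ satisfies the same bound. For good $\boldsymbol x$, all intervals that change lie in $\omega$, and their endpoints move with speed at most $2A/m$. Consequently
$$
\Big|\frac{\mathrm d}{\mathrm dt}\|v\|_{\Phi_{\omega,t}(\boldsymbol x)}^2\Big|\le R_\omega(v):=\frac{16A^2}{m^2}\int_\omega(v-v'')^2.\tag{9}
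$$
Lemma 6(a), applied to $v'$, gives $\sum_\omega R_\omega\preceq CI$. Hence there is a constant $C_1$ such that, for every $\boldsymbol x$, at least half of the windows satisfy $\operatorname{tr}R_\omega\le C_1$ and contain at most $C_1n/d$ points. Call these windows *suitable* for $\boldsymbol x$.

*The change of probability.* Put $j_0:=\lceil2C_1/\lambda\rceil$ and $t_j:=j/(2j_0)$ for $0\le j\le j_0$. Let $E_{\omega,j}$ be the set of good $\boldsymbol x$ for which $\omega$ is suitable and $j$ is the first index with $\lambda_{\min}(G^{\Phi_{\omega,t_j}(\boldsymbol x)})<\lambda/2$. Then
$$
\sum_{\omega,j}\pi_n(E_{\omega,j})\gtrsim d\,\pi_n[\boldsymbol x\text{ is good}].\tag{10}
$$
Let $\boldsymbol x\in E_{\omega,j}$. By (9), the Gramian changes by at most $\lambda/4$ in norm during each step. Its smallest eigenvalue therefore stays at least $\lambda/4$ up to time $t_j$, and on this interval
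$$
\Big|\frac{\mathrm d}{\mathrm dt}\log\det G\Big|\le\operatorname{tr}(G^{-1}R_\omega)\le4C_1/\lambda.
$$
Each of the at most $C_1n/d$ moving points contributes a Jacobian of at least $\frac12$ and a density ratio bounded from below. A change of variables gives
$$
\pi_n\big(\Phi_{\omega,t_j}(E_{\omega,j})\big)\gtrsim e^{-Cn/d}\pi_n(E_{\omega,j}).\tag{11}
$$

*Counting preimages.* Fix $\boldsymbol x'$ and a unit eigenvector $v$ for the smallest eigenvalue of $G^{\boldsymbol x'}$. If $\boldsymbol x'=\Phi_{\omega,t_j}(\boldsymbol x)$ with $\boldsymbol x\in E_{\omega,j}$, then $\|v\|_{\boldsymbol x}^2-\|v\|_{\boldsymbol x'}^2\ge\lambda/2$. By (9), this forces $R_\omega(v)\ge\lambda$, which is possible for at most $C/\lambda$ windows.

The sets on the left of (11) therefore have bounded overlap. Summing (11) and using (10) proves the claim. For Christoffel sampling, omit the determinant.

(ii) Condition on the first $n_0=\lceil C_0d\rceil$ points, and suppose that $T(\mu_1)\le n_0$. Split $[-\frac12,\frac12]$ into $2n_0$ equal intervals and mark $n_0$ empty ones. By Lemma 13(ii), there is a $\mu_2>1$ such that $\mu(\boldsymbol x)>\mu_2$ as long as a marked interval is empty.

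Since $\mu$ never increases, every later point has conditional density at most $C(1+\mu_1^2)$ on $[-\frac12,\frac12]$. When $j$ marked intervals remain empty, the next point hits one with probability at most $C_2j/d$, for some constant $C_2\ge1$. The time to fill them all thus stochastically dominates a sum of independent geometric variables with parameters $C_2j/d$, $1\le j\le d/C_2$. This sum has mean $\asymp d\log d$ and variance $O(d^2)$. Chebyshev's inequality concludes the proof. ∎

## 7 Downward closed spaces

Let $\Omega=(-1,1)^D$, let $\Lambda\subset\mathbb N_0^D$ be finite and downward closed, and put $\mathbb P_\Lambda:=\operatorname{span}\{x^\nu:\nu\in\Lambda\}$.

**Theorem 15.** *(i) Let $\mathcal V=H^s(\Omega)$, and let $m\ge2$ be the largest entry of any $\nu\in\Lambda$. Then $n(\mathbb P_\Lambda,\mu_\star,0)\asymp m^D\Psi(m)$, uniformly in $\Lambda$.*

*(ii) Let $\mathcal V=H^s(-1,1)^{\otimes D}$ with an integer $s\ge1$, and let $\mathcal V_d=\mathbb P_\Lambda$. Then some set of at most $C(s,D,\mu_\star)|\Lambda|$ points satisfies $\mu(\boldsymbol x)\le\mu_\star$.*

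For a hyperbolic cross with $D\ge3$, the cost is thus $m^{2D-2}$ in the isotropic space and $m\log^{D-1}m$ in the mixed space.

*Proof.* (i) Since $\mathbb P_\Lambda\subseteq\mathbb P_{Dm}$ and $\mu(\boldsymbol x)$ is monotone in the subspace, Theorem 8(i) gives the upper bound.

The space $\mathbb P_\Lambda$ contains all polynomials of degree at most $m$ in one of the variables. Regard the univariate needles of Lemma 4 and their envelopes as functions of that variable. They form a needle system on the cube with $h=l/m^2$ and $\kappa=h^{1-D}$. Proposition 5(ii) gives the lower bound $\sum_{l\le cm}(m^2/l)^{D-1}\asymp m^D\Psi(m)$.

(ii) Fix $\varepsilon>0$ and write $\mathcal H=H^s(-1,1)$. Concatenate the univariate point sets from Theorem 8(i) for the degrees $2,4,8,\dots$, each with $1-\mu^{-2}\le\varepsilon^2$. For a suitable integer $C_0$, the set $X_i$ of the first $C_0(i+1)$ points contains one of these sets of degree at least $i$. Let $\Pi_i$ and $P_i$ be the orthogonal projections of $\mathcal H$ onto $\mathbb P_i$ and onto the span of the kernel sections at $X_i$. Both sequences increase, and $\|(I-P_i)\Pi_i\|\le\varepsilon$.

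Arveson's distance formula [20] states the following for a finite increasing family of orthogonal projections $E_i$. The distance of a bounded operator $T$ from the operators that leave all their ranges invariant equals $\max_i\|(I-E_i)TE_i\|$.

Apply it on $\mathcal H\oplus\mathcal H$ with $E_i=\Pi_i\oplus P_i$ and $T(f,g)=(0,f)$, for all degrees $i$ occurring in $\Lambda$. The lower left block of an approximant is an operator $S$ on $\mathcal H$ with
$$
\|I-S\|\le2\varepsilon\qquad\text{and}\qquad S\,\mathbb P_i\subseteq\operatorname{ran}P_i\quad\text{for all these }i.
$$

Let $\boldsymbol x:=\bigcup_{\nu\in\Lambda}X_{\nu_1}\times\dots\times X_{\nu_D}$. Since $\Lambda$ is downward closed and each $X_i$ adds at most $C_0$ points, we have $|\boldsymbol x|\le C_0^D|\Lambda|$. The kernel of $\mathcal V$ is a product, so $S^{\otimes D}$ maps $\mathbb P_\Lambda$ into $\mathcal V_{\boldsymbol x}$. Hence
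$$
\sqrt{1-\mu(\boldsymbol x)^{-2}}\le\|I-S^{\otimes D}\|\le(1+2\varepsilon)^D-1,
$$
and it remains to choose $\varepsilon$ small. ∎

## 8 Discussion

**General.** The results concern exact evaluations and integer smoothness. The constants depend on the dimension, and the compactness argument in Lemma 7 leaves them implicit. Passing to an equivalent norm changes quasi-optimality factors by a bounded ratio. Theorem 10 therefore also holds, for sufficiently large $\mu_\star$, for Matérn and Wendland kernels of integer Sobolev order.

**Theory.** Theorem 14(i) applies to the SIVS distribution at every threshold. The statement for the sequential heuristic is weaker, and it does not exclude a linear rate at one particular threshold such as $\mu_\star=2$. The proof of Theorem 8(i) works on every bounded Lipschitz domain, but we do not know whether its rate is sharp on all of them.

**Application.** For isotropic kernels in several variables, Christoffel sampling puts too few points near the boundary, and $\rho_\star$ corrects this. Sparse polynomial spaces do not reduce the order of the almost-sure cost for such kernels, whereas they do for product kernels. The algorithm of section 5 uses difference quotients, and its behaviour under noise would need a separate analysis.

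## Appendix A: Proofs of Lemmas 4 and 13

Fix an even integer $\beta\ge s+D+4$ and a radius $R_0\ge\operatorname{diam}\Omega+3$. For large $m$, let $q$ be the largest odd integer not exceeding $m/(\beta(D+1))$, and define
$$
F(\xi):=\left(\frac{\sin\big(q\arcsin(\xi/2R_0)\big)}{q\xi/2R_0}\right)^{\beta}.
$$
This is an even polynomial of degree at most $m/(D+1)$. It is nonnegative on $\mathbb R$, and $F(0)=1$. Since $|\sin\zeta|\lesssim\min\{1,|\zeta|\}$ on horizontal strips,
$$
|F(\xi)|\lesssim(1+m|\xi|)^{-\beta}\qquad\text{for }\xi\in\mathbb C,\ |\xi|\le R_0,\ |\operatorname{Im}\xi|\le1/m.\tag{12}
$$
By Cauchy's estimate, $F\ge\frac12$ on $[-c_0/m,c_0/m]$ for some $c_0\in(0,\frac12]$.

### Proof of Lemma 4

*Geometry.* There are a radius $R\in(0,1]$ and a subset of $\partial\Omega$ of positive surface measure whose points $z$ have a unit vector $e_z$ with
$$
B(z+Re_z,R)\subseteq\Omega,\qquad B(z-Re_z,R)\cap\Omega=\emptyset.
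$$
This is standard for $C^{1,1}$ domains and polytopes. For convex domains it follows from Alexandrov's theorem on second-order differentiability. Let $Z$ be a maximal $1/m$-separated subset of this set. Then $|Z|\gtrsim m^{D-1}$.

The segments $S_z:=z+[0,R/8]e_z$ are $1/(3m)$-separated. Indeed, disjointness of the inner and outer balls gives $|\pm(z-z')+R(e_z+e_{z'})|\ge2R$. Adding the squares yields $R|e_z-e_{z'}|\le|z-z'|$. For $y=z+te_z\in S_z$ and $y'=z'+t'e_{z'}\in S_{z'}$ we have $t=\Delta(y)$ and $t'=\Delta(y')$, so $|t-t'|\le|y-y'|$. It follows that $|z-z'|\le2|y-y'|+|z-z'|/8$.

*Definition.* Fix $z\in Z$ and an integer $1\le l\le Rm/2$. Write $e=e_z$ and $h=l/m^2$, and put
$$
\tau(x):=|x-z+Re|^2-R^2.
$$
The outer ball gives $\tau\ge2R\Delta$ on $\overline\Omega$. Let $y=z+te\in S_z$ be the point with $\tau(y)=2Rt+t^2=(l/m)^2$. Define
$$
v(x):=\Big[F\big(\sqrt{\tau(x)}-\tfrac lm\big)+F\big(\sqrt{\tau(x)}+\tfrac lm\big)\Big]\prod_{i=1}^DF(x_i-y_i),
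$$
$$
W(x):=\Big(1+\frac{|\tau(x)-\tau(y)|}h\Big)^{-2}\big(1+m|x-y|\big)^{-D-4}.
$$
The bracket is an even polynomial in $\sqrt\tau$, so $v\in\mathbb P_m$. For $x\in\overline\Omega$, put $\xi:=|m\sqrt{\tau(x)}-l|$. Then $|\tau(x)-\tau(y)|/h=\xi\,(m\sqrt{\tau(x)}+l)/l$, and hence
$$
1+\xi\le1+|\tau(x)-\tau(y)|/h\le(1+\xi)^2.\tag{13}
$$

*Property (N1).* Fix $x\in\Omega$ and consider the complex polydisc around $x$ of radius $r=c(1+m\sqrt{\tau(x)})/m^2$. For small $c$ we have $r\le1/m$, and the polynomial $\tau$ satisfies
$$
|\tau(\zeta)-\tau(x)|\le\big(1+m\sqrt{\tau(x)}\big)/(4m^2)
$$
on the polydisc. One of the square roots of $\tau(\zeta)$ is then within $1/m$ of $\sqrt{\tau(x)}$. By (12),
$$
|v(\zeta)|\lesssim(1+\xi)^{-\beta}(1+m|x-y|)^{-\beta}.
$$
Since $l\le(1+\xi)(1+m\sqrt{\tau(x)})$, we have $h/r\lesssim1+\xi$. Cauchy's estimate and (13) give
$$
|\partial^\alpha v(x)|\lesssim h^{-|\alpha|}(1+\xi)^{s-\beta}(1+m|x-y|)^{-\beta}\le h^{-|\alpha|}W(x).
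$$

*Property (N2).* The function $\tau$ is Lipschitz on bounded sets and $mh\le1$, so $W\asymp W(g)$ on $\square_g$. Moreover,
$$
\tau(x)-\tau(y)=2(R+t)\,e\cdot(x-y)+|x-y|^2\tag{14}
$$
and $h\ge m^{-2}$. These imply
$$
W(x)\lesssim\big(1+|e\cdot(x-y)|/h\big)^{-2}(1+m|x-y|)^{-D}.\tag{15}
$$
Therefore $\sum_{g\in\Gamma}W(g)\lesssim h^{-D}\int W\lesssim h^{1-D}m^{1-D}=\kappa$.

*Property (N3).* Let $x-y\perp e$ and $|x-y|\le c_0/m$. By (14), $|m\sqrt{\tau(x)}-l|\le c_0$, so $v(x)\ge2^{-D-1}$.

Fix a constant $A$. Since $|x-y|^2<1/(3m^2)\le Rt$, the segment $x+[0,sAh]e$ lies in the inner ball for large $m$. By (N1) and (15), the function $f(\sigma):=v(x+\sigma he)$ satisfies $|f(\sigma)|\lesssim(1+\sigma)^{-2}$ on $[0,sA]$, with a constant independent of $A$.

For $A$ large enough, the $s$-th difference of $f$ at $0$ with step $A$ thus has modulus at least $2^{-D-2}$. It follows that $\int_0^{sA}|f^{(s)}|^2\gtrsim1$. Integrating over $x$ gives
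$$
\|v\|^2\gtrsim h^{1-2s}m^{1-D}=\kappa h^{D-2s}.
$$

*Overlap.* Write $\tau_z$ for the function $\tau$ belonging to $z$. By (13),
$$
W_{z,l}(x)\le\big(1+|m\sqrt{\tau_z(x)}-l|\big)^{-2}\big(1+m\operatorname{dist}(x,S_z)\big)^{-D-4}.
$$
The first factor has a bounded sum over $l$. The second has a bounded sum over $z$, because the segments are separated. For $l=1$, the first factor in the definition of $W$ is
$$
(1+|m^2\tau-1|)^{-2}\le4(1+m^2\tau)^{-2}\lesssim(1+m^2\Delta)^{-2},
$$
which proves the last assertion. ∎

### Proof of Lemma 13

Let $y$ be the midpoint of the gap and put $v:=F(\cdot-y)$. By (12) and Cauchy's estimate, $|v|+|v'|/m\lesssim(1+m|\cdot-y|)^{-2}$. Since $v(y)=1$, we obtain $\|v\|^2\asymp m$.

(i) Multiply $v$ by the continuous piecewise linear cutoff that vanishes on the middle half of the gap and equals one outside the gap. The product agrees with $v$ on $\boldsymbol x$. For $A\ge1$ this gives $\|v\|_{\boldsymbol x}^2\lesssim mA^{-3}$, with a constant independent of $A$.

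(ii) Let $w$ be the hat function of height one on the gap, and put $a=A/(2m)$. Then $w\perp\mathcal V_{\boldsymbol x}$ and $\|w\|^2\lesssim m$. Since $vw\ge0$,
$$
(v,w)\ge\int v'w'=2\big(1-F(a)\big)/a.
$$
As $m\to\infty$, the value $F(a)$ tends to $(\sin(cA)/(cA))^\beta<1$ for a constant $c>0$. Hence $(v,w)\gtrsim m$ and $\|v-P_{\mathcal V_{\boldsymbol x}}v\|\gtrsim\|v\|$, with constants depending on $A$. ∎

## Appendix B: Proof of Lemma 6

On an interval, (a) follows from the Legendre inequality $\int_{-1}^1(1-x^2)|p'|^2\le m(m+1)\int_{-1}^1p^2$, and (b) follows from (2).

In general, the uniform cone property provides a constant $\ell>0$ and a finite cover of $\overline\Omega$ by open sets $O$ of diameter at most $\ell$. Each of them has $D$ linearly independent unit vectors $e$ such that
$$
x+\sigma e\in\Omega\quad\text{and}\quad\Delta(x+\sigma e)\gtrsim\sigma\qquad\text{for }x\in\Omega\cap O,\ 0\le\sigma\le\ell.
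$$
Consider a maximal segment in $\Omega$ that is parallel to $e$ and meets $O$. Its length lies between $\ell$ and $\operatorname{diam}\Omega$. On it, $\Delta$ is at most the distance to its endpoints, and its intersection with $O\cap U_t$ has length $O(t)$. Applying the Legendre inequality and (2) on these segments and using Fubini's theorem proves (a) and (b).

For (c) we may assume that $t$ is small, since $\int\mathfrak K=d$. We may also assume that $m$ is large, by (b).

*Convex domains.* Let $0\in\Omega$. We use polar coordinates $x=\varrho z$ with $z\in\partial\Omega$. Then $\mathrm dx=\varrho^{D-1}\mathrm d\varrho\,\mathrm d\sigma(z)$, where $\sigma$ is the surface measure weighted by the normal component of $z$. Write $\mathfrak K_{2m}$ for the inverse Christoffel function of degree $2m$.

Choose an $L^2$-orthonormal basis of $\mathbb P_{2m}$ in which each element $p_j$ is orthogonal to all polynomials of lower degree. The difference $x\cdot\nabla p_j-(\deg p_j)p_j$ has lower degree, so the divergence theorem gives $\int p_j^2\,\mathrm d\sigma=D+2\deg p_j$. Thus
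$$
\int_{\partial\Omega}\mathfrak K_{2m}\,\mathrm d\sigma\lesssim m^{D+1}.\tag{16}
$$

We claim that
$$
\mathfrak K(rz)\lesssim\frac{\mathfrak K_{2m}(z)}{m\sqrt{1-r}}\qquad(z\in\partial\Omega,\ \tfrac12\le r<1).\tag{17}
$$
Let $\psi$ be a linear functional with $\psi(z)=1$ and $\psi\le1$ on $\Omega$. It is bounded on $\Omega$ uniformly in $z$. Given $p\in\mathbb P_m$, put
$$
\tilde p(x):=p(rx)\,F\big(\sqrt{1-\psi(x)}\big),
$$
with $R_0$ chosen large enough. Then $\tilde p\in\mathbb P_{2m}$ and $\tilde p(z)=p(rz)$. For $z'\in\partial\Omega$ we have $\psi(\varrho z')\le\varrho$, so (12) gives
$$
\tilde p(\varrho z')^2\lesssim\big(1+m^2(1-\varrho)\big)^{-2}p(r\varrho z')^2.
$$
The region $\varrho\le\frac12$ contributes $O(m^{-4})\|p\|_{L^2}^2$ to $\|\tilde p\|_{L^2}^2$. For $\varrho\ge\frac12$, estimate (2) on $[\frac18,1]$ gives
$$
p(r\varrho z')^2\lesssim\frac m{\sqrt{1-r}}\int_{1/8}^1p(\varrho'z')^2\,\mathrm d\varrho'.
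$$
Integrating yields $\|\tilde p\|_{L^2}^2\lesssim(m\sqrt{1-r})^{-1}\|p\|_{L^2}^2$. Since $p(rz)^2\le\mathfrak K_{2m}(z)\|\tilde p\|_{L^2}^2$, this proves (17).

Finally, $U_t\subseteq\Omega\setminus(1-Ct)\Omega$. Integrating (17) over this set and using (16) proves (c).

*Other domains.* The function $\mathfrak K$ decreases when the domain grows. For a polytope, decompose $\Omega$ into simplices and apply the convex case to each.

For a ball, $\mathfrak K_{2m}$ is constant on the boundary. So (16) and (17) give $\mathfrak K\lesssim m^D\Delta^{-1/2}$ near the boundary. A $C^{1,1}$ domain has inner tangent balls of a fixed radius and therefore satisfies the same bound. Integrating it over $U_t$ proves (c). ∎
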